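# Pivotal sampling in random order need not be negatively associated

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brändén & Jonasson (2012) proved that pivotal sampling along a fixed tree is strongly Rayleigh, and conjectured that this remains true when the units are first put in random order. We disprove the conjecture. For samples of $n$ out of $N$ units in uniformly random linear order, the property holds for all inclusion probabilities if and only if $\min(n,N-n)\le 2$. For $N\ge7$ the same is true of every random tree whose law is invariant under relabelling and does not depend on the inclusion probabilities. In random linear order, two main consequences of the property can also be lost. There are populations for which negative association fails by an arbitrarily large factor. There are also populations, with inclusion probabilities as small as desired and within a factor two of each other, for which a Horvitz–Thompson estimator has a non-normal limit.

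*AMS Subject classification:* 62D05, 60E15, 60F05

*Key words and phrases:* central limit theorem, dependent rounding, negative association, pivotal sampling, strong Rayleigh property

*Short title:* Pivotal sampling in random order

## 1 Introduction

A surveyor wishes to observe exactly $n$ out of $N$ units, unit $i$ with a prescribed probability $\pi_i$, and to estimate a total $\sum_i y_i$ by the Horvitz–Thompson estimator $\sum_i y_iX_i/\pi_i$. Here $X_i$ indicates that unit $i$ is observed. One of the quickest ways to draw such a sample is the pivotal method of Deville & Tillé (1998), known in computer science through Srinivasan (2001). The units meet in duels arranged along a binary tree, and each duel settles the fate of one unit.

The method has excellent negative dependence. After work by Dubhashi *et al.* (2007) and Brown Kramer *et al.* (2011), Brändén & Jonasson (2012) showed that it is strongly Rayleigh for every fixed tree. Its weakness is that many samples have probability zero, and the usual cure is to shuffle the units first. In their closing remark, Brändén and Jonasson state their belief that the shuffled sample is still strongly Rayleigh.

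What is known about the shuffled method is consistent with that belief. It has pairwise negative correlations, it is more accurate than sampling with replacement (Chauvet & Ruiz-Gazen (2016)), and small sets of units are nearly independent when the $\pi_i$ stay away from $0$ and $1$ (Byrka *et al.* (2014)). The closest negative result that we know of is due to Brown Kramer *et al.* (2011). They found a Srinivasan process without negative association, but its duels do not follow a tree chosen in advance.

We show that the conjecture is false, and that the theorem for fixed trees tolerates very little randomness. In Section 2 we prove that, for $3\le n\le N-3$, a random tree that always gives a strongly Rayleigh sample can only be random locally. This rules out shuffling for every tree shape once $N\ge 7$. In Section 3 we show that in random linear order even negative association can fail, and so can the central limit theorem. The latter is known for a fixed order under mild conditions, see Chauvet (2019). Chen (2026) has shown by example that low-order inclusion probabilities do not determine asymptotic normality. In our example the non-normal limit comes from a standard algorithm.

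## 2 Random trees and generating polynomials

A 0-1 vector $X=(X_1,\dots,X_N)$ is *negatively associated* (NA) if increasing functions of disjoint sets of coordinates have nonpositive covariance. It is *strongly Rayleigh* (SR) if $F(z)=\mathbb E\prod_i z_i^{X_i}$ satisfies

$$F\,\partial_i\partial_jF\le \partial_iF\,\partial_jF\qquad\text{for all } i\ne j \text{ and } z\in\mathbb R^N. \tag{1}$$

Limits of SR laws are clearly SR. A polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. We use the following known results.

**Proposition 1**

(a) (Brändén (2007)) *$X$ is SR if and only if $F$ is stable.*

(b) (Borcea *et al.* (2009)) *An SR vector is NA, also after conditioning on some of its coordinates.*

(c) (Choe *et al.* (2004)) *A nonzero quadratic form with nonnegative coefficients is stable if and only if its matrix has exactly one positive eigenvalue.*

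(d) (Brändén & Jonasson (2012), Theorem 3) *Pivotal sampling along any fixed rooted binary tree is SR.*

If $X$ is SR, then setting the variables in a set $A$ equal to $z$ and the others equal to $1$ gives a polynomial with only real zeros. Hence, as is well known, $\sum_{i\in A}X_i$ is distributed as a sum of independent 0-1 variables.

We now describe the algorithm. Let $\pi\in[0,1]^N$ have sum $n$, and place the units at the leaves of a rooted binary tree. For a vertex $v$, let $\pi(v)$ be the sum of the $\pi_i$ below $v$, and call its fractional part $x_v$ the *weight* of $v$. Each vertex has a *survivor*. At a leaf this is the unit itself, except that a unit with $\pi_i=1$ is selected at once and replaced by a dummy. At a vertex whose children have weights $x$ and $y$, their survivors duel as follows.

- If $x+y<1$, the first survives with probability $x/(x+y)$, and otherwise the second does. The other unit is rejected. (If $x=y=0$, either may survive.)
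- If $x+y\ge1$, the first survives with probability $(1-x)/(2-x-y)$, and otherwise the second does. The other unit is selected.

The survivor at the root is rejected.

The position of the root turns out not to matter. By a *tree* we therefore mean an unrooted tree whose leaves are the units and whose inner vertices have degree three. For a set $D$ of units, $t|D$ is the subtree of $t$ spanned by $D$, with vertices of degree two suppressed. For a sample $\xi\in\{0,1\}^N$ of size $n$ and an edge $g$, put

$$\lambda_g(\xi)=\Big(1-\Big|\sum_{i\in A}(\xi_i-\pi_i)\Big|\Big)_+,$$

where $A$ is the set of units on either side of $g$.

**Proposition 2** *For $N\ge3$, pivotal sampling along a tree $t$ has the law*

$$\mu_t(\xi)=\prod_{v\text{ inner vertex}}\ \min_{g\ni v}\lambda_g(\xi)\ \Big/\prod_{g\text{ inner edge}}\lambda_g(\xi) \tag{2}$$

*if all $\lambda_g(\xi)$ are positive, and $\mu_t(\xi)=0$ otherwise. Moreover:*

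(a) *$\mu_t$ is continuous in $\pi$.*

(b) *If $\pi_i\in\{0,1\}$ outside $D$, then the law of $X_D$ is $\mu_{t|D}$.*

(c) *Let $A$ be one side of an edge, and let $x$ be the fractional part of $\sum_{i\in A}\pi_i$. Then $\sum_{i\in A}X_i$ takes two values, with probabilities $x$ and $1-x$. Given this count, the two sides are independent.*

*Proof.* Let $H_v$ indicate that the survivor of $v$ is eventually selected. The number of selected units below $v$ is then $\pi(v)+\Delta_v$, where $\Delta_v=H_v-x_v$. The outcomes "first" or "second" of the duels are independent, and $H_v$ depends only on the duels strictly above $v$. So $(H_v)$ is a Markov chain running down the tree.

By induction from the root, $\mathbb P(H_v=1)=x_v$, and the pair $(H_{v'},H_{v''})$ at the children of $v$ has the following law. If $x+y<1$, it equals $(1,0),(0,1),(0,0)$ with probabilities $x,\ y,\ 1-x-y$. If $x+y\ge1$, it equals $(1,0),(0,1),(1,1)$ with probabilities $1-y,\ 1-x,\ x+y-1$. This proves (c).

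In all six cases the probability equals $1-\max(|\Delta_v|,|\Delta_{v'}|,|\Delta_{v''}|)$, while the corresponding value of $H_v$ has probability $1-|\Delta_v|$. Multiplying the transition probabilities gives (2), since the factor at the root cancels the denominator at one of its children.

Part (a) follows from (2) and the bound $\mu_t(\xi)\le\min_g\lambda_g(\xi)$ given by (c). For (b), a unit with $\pi_i\in\{0,1\}$ has $\lambda=1$ on its own edge. The other two edges at its neighbour have the same $\lambda$, so deleting the unit leaves (2) unchanged. □

Now let $T$ be a random tree, whose law does not depend on $\pi$, and sample along $T$. The resulting law is $\mathbb E\mu_T$. We call $T$ *$n$-safe* if this law is SR for every $\pi\in(0,1)^N$ with sum $n$. By continuity it is then SR for every $\pi\in[0,1]^N$ with sum $n$. Here are two kinds of safe trees.

**Proposition 3**

(a) *If $\min(n,N-n)\le2$, then every random tree is $n$-safe.*

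(b) *Split the population among five fixed rooted binary trees, and join their roots by an arbitrary random tree with five leaves. The result is $n$-safe for every $n$.*

*Proof.* (a) Taking the complement of a sample of fixed size preserves stability, so it suffices to show that a mixture of SR designs of size $n\le2$ with the same $\pi$ is SR. This is trivial for $n\le1$. For $n=2$, let $P$ be the matrix with zero diagonal and off-diagonal entries $\mathbb P(X_i=X_j=1)$. Then $P\mathbf 1=\pi$ and $\mathbf 1^{\mathsf T}P\mathbf 1=2$. Hence $P$ has exactly one positive eigenvalue if and only if it is negative semidefinite on $\pi^\perp$. For fixed $\pi$ this condition is convex, and Proposition 1(c) applies.

(b) The variables $H_v$ at the five roots form a pivotal sample from five units along a random tree, so they are SR by (a). Now descend the fixed trees. Replacing $H_v$ by $(H_{v'},H_{v''})$ changes a generating polynomial $A+Bz_v$ into $A+B\ell$ or $A\ell+Bz_{v'}z_{v''}$, where $\ell$ is a convex combination of $z_{v'}$ and $z_{v''}$. When these two variables lie in the upper half-plane, so do $\ell$ and the harmonic mean $z_{v'}z_{v''}/\ell$. Stability is therefore preserved. □

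In the opposite direction, we probe the tree with one unit that is almost never selected and one that is almost always selected. To first order, the two can exchange roles only in certain trees. The SR property forces this exchange to carry no information about the other units.

**Proposition 4** *Let $T$ be a random tree on $\{a,b\}\cup Q$, where $|Q|=4$, and let $\rho\in(0,1)^Q$ have sum $2$. Write $G_T$ for the generating polynomial of pivotal sampling along $T|Q$ with probabilities $\rho$. Let $I$ be the event that every branch hanging from the path between $a$ and $b$ has integer $\rho$-sum. Suppose that $\mathbb E\mu_T$ is SR for $(\pi_a,\pi_b,\pi_Q)=(\delta,1-\delta,\rho)$ along a sequence $\delta\downarrow0$. Then*

$$\mathbb E[G_T\mathbf 1_I]=\mathbb P(I)\,\mathbb E[G_T]. \tag{3}$$

*Proof.* For a fixed tree $t$, write the generating polynomial as

$$F^t_{00}+z_aF^t_{10}+z_bF^t_{01}+z_az_bF^t_{11}.$$

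The coefficients of $F^t_{00}$ and $F^t_{11}$ are at most $\delta$, and $F^t_{01}\to G_t$ by Proposition 2(a),(b). We claim that $F^t_{10}/\delta\to G_t\mathbf 1_I(t)$.

Suppose that $t\in I$, and fix the sample on $Q$. Unless every branch contains exactly its expected number of selected units, the sample has probability zero. In the remaining case, every edge of the path from $a$ to $b$ has $\lambda=\delta$ if $(\xi_a,\xi_b)=(1,0)$, and $\lambda=1-\delta$ if $(\xi_a,\xi_b)=(0,1)$. The edges leaving the path have $\lambda=1$, and all other edges have the same $\lambda$ in the two cases. The path has one more inner vertex than it has inner edges, so (2) gives $F^t_{10}=\frac{\delta}{1-\delta}F^t_{01}$.

Suppose that $t\notin I$. Then some edge of the path splits $Q$ into parts with non-integer $\rho$-sums. For small $\delta$, both values of the count $S$ on one side of this edge have probability at least some fixed $\eta>0$. By Proposition 2(c),

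$$\mu_t(X_a=1,X_b=0)=\sum_s\frac{\mu_t(X_a=1,S=s)\,\mu_t(X_b=0,S=s)}{\mu_t(S=s)}\le\frac{\delta^2}{\eta}.$$

This proves the claim.

For the pair $a,b$, inequality (1) reads $\mathbb EF^T_{00}\,\mathbb EF^T_{11}\le \mathbb EF^T_{10}\,\mathbb EF^T_{01}$. Divide by $\delta$ and let $\delta\to0$. With $G=\mathbb E[G_T]$ and $\tilde G=\mathbb E[G_T\mathbf 1_I]$, we get $G\tilde G\ge0$ on $\mathbb R^Q$.

Both polynomials are affine in each variable, and a product $(\alpha z+\beta)(\alpha'z+\beta')$ changes sign on $\mathbb R$ unless $\alpha\beta'=\alpha'\beta$. Hence $G\,\partial_i\tilde G=\tilde G\,\partial_iG$ for every $i$. So $\tilde G/G$ is constant near $(1,1,1,1)$, where it equals $\mathbb P(I)$. This gives (3). □

We can now prove that safe trees are rigid. By Proposition 3, the range of $n$ cannot be enlarged and the distance three cannot be lowered to two.

**Theorem 1** *Let $3\le n\le N-3$, let $T$ be $n$-safe, and let $c,d,e,f$ be distinct units. If, with positive probability, the path from $c$ to $d$ and the path from $e$ to $f$ are at distance at least three in $T$, then these paths are disjoint with probability one.*

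*Proof.* Take a tree of positive probability in which the distance is at least three. The path that connects the two paths has two interior vertices. Choose a unit $a$ in the branch hanging from one of them, and a unit $b$ in the branch hanging from the other. Put $Q=\{c,d,e,f\}$.

Give inclusion probability $1$ to $n-3$ of the other units, and $0$ to the rest. By Proposition 2(b), the restriction of $T$ to our six units is $3$-safe, and we replace $T$ by this restriction. Let $J$ be the event that the branches hanging from the path between $a$ and $b$ are exactly $\{c,d\}$ and $\{e,f\}$. By construction $\mathbb P(J)>0$. Let $C$ be the event that $a$ and $b$ have a common neighbour.

If no nonempty proper subset of $Q$ has integer $\rho$-sum, then $I=C$ in Proposition 4. Such $\rho$ are dense, so by continuity

$$\mathbb E[G_T\mathbf 1_C]=\mathbb P(C)\,\mathbb E[G_T]\qquad\text{for every }\rho. \tag{4}$$

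Now take $(\rho_c,\rho_d,\rho_e,\rho_f)=(\frac12,\frac12,\frac13,\frac23)$. Then $I$ is the disjoint union of $C$ and $J$. Subtracting (4) from (3) gives $\mathbb E[G_T]=\mathbb E[G_T\mid J]$.

There are three trees on $Q$. By (2), the sample $\{c,d\}$ has probability zero in the one that separates $\{c,d\}$ from $\{e,f\}$, and positive probability in the other two. Thus $z_cz_d$ does not occur in $\mathbb E[G_T\mid J]$, and hence not in $\mathbb E[G_T]$. So $T|Q$ separates $\{c,d\}$ from $\{e,f\}$ almost surely. □

## 3 Applications to sampling in random order

In pivotal sampling *in linear order*, the survivor of the first $j-1$ units duels with the $j$th unit. By *random order* we mean a uniformly random linear order. More generally, call a random tree *exchangeable* if its law is invariant under permutations of the units. This covers any fixed shape with shuffled leaves, and the tree built by repeatedly merging two uniformly chosen subtrees.

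**Theorem 2** *Pivotal sampling in random order is SR for all $\pi\in(0,1)^N$ with sum $n$ if and only if $\min(n,N-n)\le2$. If $N\ge7$, the same holds for every exchangeable random tree.*

*Proof.* Sufficiency is Proposition 3(a), so let $3\le n\le N-3$. The inner vertices of a tree form a tree on $N-2$ vertices with degrees at most three. This inner tree contains a path with three edges if $N\ge7$, and also if $N=6$ and the order is linear. Each end of a longest path in it is adjacent to two leaves, say $c,d$ and $e,f$. These units satisfy the hypothesis of Theorem 1. But interchanging $d$ and $e$ gives an equally likely tree in which the two paths meet. □

*Remark.* In random order, (4) holds by symmetry. So the proof shows that

$$\pi=(\delta,\ 1-\delta,\ \tfrac12,\ \tfrac12,\ \tfrac13,\ \tfrac23)$$

is a counterexample for every sufficiently small $\delta>0$. No smaller population gives one.

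For the remaining results we need formulas for a fixed linear order $1,\dots,N$, with $\pi\in(0,1)^N$. Let $x_j$ be the fractional part of $\pi_1+\dots+\pi_j$, and call $j$ a *crossing* if $x_j<x_{j-1}$. Put $r_j=1$ if $j$ is not a crossing, and otherwise

$$r_j=\frac{x_j(1-x_{j-1})}{x_{j-1}(1-x_j)}=1-\frac{1-\pi_j}{x_{j-1}(1-x_j)}. \tag{5}$$

Let $R(i,j)=\prod_{i<l<j}r_l$. Finally, let $\psi_p(x)=p$ for $x\ge p$, and $\psi_p(x)=(1-p)x/(1-x)$ for $x\le p$.

Formula (6) below is due to Deville and to Chauvet (2012). The Markov chain in the proof is Chromy's algorithm, see Chauvet (2019). We include the short derivation.

**Proposition 5** *For $i<j$,*

$$\operatorname{Cov}(X_i,X_j)=-\psi_{\pi_i}(x_i)\,R(i,j)\,\psi_{\pi_j}(1-x_{j-1}). \tag{6}$$

*If none of $j_1<\dots<j_k$ is a crossing, then*

$$\mathbb P(X_{j_1}=\dots=X_{j_k}=1)=\prod_{l=1}^k\pi_{j_l}\ \prod_{l=1}^{k-1}\big(1-R(j_l,j_{l+1})\big). \tag{7}$$

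*Proof.* By the proof of Proposition 2, $H_j=x_j+\sum_{l\le j}(X_l-\pi_l)$ is a 0-1 Markov chain with $\mathbb EH_j=x_j$. At a crossing $X_j=1+H_j-H_{j-1}$, so $H_j\le H_{j-1}$. Elsewhere $X_j=H_j-H_{j-1}$, so $H_j\ge H_{j-1}$. These facts determine the transition probabilities. With $u_j=(H_j-x_j)/(1-x_j)$, they give

$$\mathbb E[u_j\mid X_1,\dots,X_{j-1}]=r_ju_{j-1},\qquad \mathbb E[X_j\mid X_1,\dots,X_{j-1}]=\pi_j-\psi_{\pi_j}(1-x_{j-1})\,u_{j-1}.$$

Therefore

$$\mathbb E[X_j\mid X_1,\dots,X_i]=\pi_j-\psi_{\pi_j}(1-x_{j-1})\,R(i,j)\,u_i.$$

If $i$ is not a crossing, then $X_i=1$ forces $u_i=1$, and (7) follows. If $i$ is a crossing, then $X_i=0$ forces $u_i=-x_i/(1-x_i)$. Since $\mathbb Eu_i=0$, we get $\mathbb E[X_iu_i]=\psi_{\pi_i}(x_i)$ in both cases, which gives (6). □

**Negative association.** Fix an integer $q\ge2$, let $M$ be large, and put $\varepsilon=M^{-2}$. Consider a population of $M$ *light* units with $\pi_i=\varepsilon$, $M$ *heavy* units with $\pi_i=1-\varepsilon$, and $q$ *medium* units with $\pi_i=1/q$.

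Between the first and the last medium unit, light units almost exclude each other. Elsewhere they are almost independent. Finding many light units in the sample is thus evidence that the medium units stood close together, and this favours further light units.

**Proposition 6** *Fix $k\ge1$, and let $A$ be a set of $k$ light units. In random order,*

$$\lim_{M\to\infty}\varepsilon^{-k}\,\mathbb P(X_A\equiv1)=\beta_k:=(kq+1)\Big/\binom{k+q}{k}.$$

*Proof.* Order the units by independent uniform arrival times in $(0,1)$, using the same times for all $M$. Condition on the times of the medium units and of the units in $A$. Call the interval between the first and last medium arrivals the *central period*.

Let $W(s)$ be the number of light units minus the number of heavy units that have arrived by time $s$, and let $w=\max_s|W(s)|\ge1$. By the Glivenko–Cantelli theorem, almost surely $w=o(M)$ and every interval of length $\gamma$ contains $(\gamma+o(1))M$ heavy arrivals.

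When $h$ medium units have arrived, the partial sum of the $\pi_i$ is $h/q+\varepsilon W$ modulo one. Take $M>2q$. In the central period its fractional part lies between $1/(2q)$ and $1-1/(2q)$, and the crossings are exactly the heavy units. Outside that period, a light unit is a crossing only if it brings $W$ to zero. At a fixed time, $W$ is a constant plus a difference of independent binomial variables whose variances tend to infinity. So with probability tending to one, no unit of $A$ is a crossing and (7) applies. We work on this event.

Let $i<j$ be the positions of two consecutive units of $A$. If both arrive in the central period, then (5) gives $r_l\ge1-4q^2\varepsilon$ for each heavy unit between them. Hence $R(i,j)\ge1-4q^2/M\to1$.

Otherwise, some interval of fixed length $\gamma>0$ between their arrivals lies outside the central period. If $x_l=0$ for some $i<l<j$, then $r_l=0$ and $R(i,j)=0$. If not, then, since also $x_i>0$, every heavy unit $l$ in this interval is a crossing. For such a unit either $x_{l-1}\le\varepsilon w$ or $1-x_l\le\varepsilon w$, according to the sign of $W$. So $r_l\le1-1/w$ by (5), and

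$$R(i,j)\le(1-1/w)^{(\gamma+o(1))M}\to0.$$

Thus $\varepsilon^{-k}\mathbb P(X_A\equiv1\mid\text{order})$ converges in probability to the indicator that at most one unit of $A$ arrives in the central period. It is bounded by one, since the sample is NA for a fixed order. Hence the expectations converge.

The $\binom{k+q}{k}$ interleavings of $A$ with the medium units are equally likely. Of these, $k+1$ have no unit of $A$ in the central period and $k(q-1)$ have exactly one. □

Part (a) of the next theorem is a form of negative dependence that survives any randomization of the tree. Part (b) shows that it is sharp, even when the unconditional probability is far below the bound.

**Theorem 3**

(a) *For any random tree, any set $A$, and any increasing event $E$ of positive probability that depends only on units outside $A$, we have $\mathbb P(X_A\equiv1\mid E)\le\prod_{i\in A}\pi_i$.*

(b) *For every $\eta>0$ there is a population, with units $1,2$ and a set $B$ of other units, such that in random order*

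$$\mathbb P(X_1=X_2=1)<\eta\,\pi_1\pi_2,\qquad \mathbb P(X_1=X_2=1\mid X_B\equiv1)>(1-\eta)\,\pi_1\pi_2 .$$

(c) *There is a population for which, in random order, $X_1$ and $X_2$ are positively correlated given $X_3=1$.*

*Proof.* (a) For a fixed tree, NA gives $\mu_t(X_A\equiv1,E)\le\mu_t(E)\prod_{i\in A}\pi_i$. Now average over $t$.

(b) Let $1$, $2$ and the $k$ units of $B$ be light. By Proposition 6, the two probabilities, divided by $\pi_1\pi_2$, tend respectively to

$$\beta_2=\frac{2(2q+1)}{(q+1)(q+2)}<\frac4q,\qquad \frac{\beta_{k+2}}{\beta_k}=\frac{(k+2)q+1}{kq+1}\cdot\frac{(k+1)(k+2)}{(k+q+1)(k+q+2)}.$$

The second quantity tends to one as $k\to\infty$. Choose first $q$, then $k$, and then $M$ large.

(c) Take three light units and $q=2$. Then $\beta_1\beta_3=\frac7{10}>\frac{25}{36}=\beta_2^2$, so the claim holds for large $M$. □

*Remark.* By (a), the inequality defining NA holds whenever one of the two sets is a single unit. By (b), it can fail by any factor when that set has two units. The failure can also be exponential in the size of the sets. For $k\ge2$ and $q=k^2$,

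$$\frac{\beta_{2k}}{\beta_k^2}=\frac{2kq+1}{(kq+1)^2}\binom{2k}{k}\prod_{i=1}^k\frac{q+i}{q+k+i}\ \ge\ \frac{1}{3(k^3+1)}\binom{2k}{k}.$$

**The central limit theorem.** The examples so far use inclusion probabilities close to one. The next does not. Fix an integer $m\ge3$ and $\theta\in(0,1)$, and put $p=2/m$. For large $L$, let $\ell$ be the least integer with $\ell\ge\theta L$ such that $m$ divides $L+\ell+3$. The population consists of

- $\ell$ *large* units with $\pi_i=2/m$,
- $L-\ell$ *small* units with $\pi_i=1/m$,
- two *exceptional* units with $\pi_i=3/(2m)$.

Let $K$ be the number of large units in the sample. Then $K/p$ is the Horvitz–Thompson estimator of $\ell$.

**Theorem 4** *For every $m\ge3$ and all sufficiently small $\theta>0$, there are constants $v_0>v_{1/2}>0$ such that, in random order,*

$$\frac{K-\mathbb EK}{\sqrt L}\ \xrightarrow{D}\ Z\sqrt{(1-U)v_0+Uv_{1/2}}\qquad\text{as }L\to\infty.$$

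*Here $Z$ is standard normal, and $U$ is independent of $Z$ with density $2(1-u)$ on $(0,1)$. The limit is not normal. Moreover, for large $L$ the design is bounded away from the set of all SR laws in total variation.*

*Proof.* Given the order, $K$ has mean $p\ell$. By (6), with $\psi=\psi_p$, its conditional variance is

$$\sigma^2=\ell p(1-p)-2\sum_{i<j\text{ both large}}\psi(x_i)\,R(i,j)\,\psi(1-x_{j-1}). \tag{8}$$

Any $m$ consecutive units include a crossing, and $r_l\le\pi_l\le2/3$ at a crossing by (5). Hence

$$R(i,i+h+1)\le(2/3)^{\lfloor h/m\rfloor}. \tag{9}$$

*Step 1: the limit of $\sigma^2/L$.* Let $\Lambda_\phi=\{(i+\phi)/m:0\le i<m\}$. The exceptional units cut the order into three stretches. In the outer two $x_j\in\Lambda_0$, and in the middle one $x_j\in\Lambda_{1/2}$. The fraction $U_L$ of units in the middle stretch converges in law to $U$.

Let $\zeta_0$ be uniform on $\Lambda_\phi$. Obtain $\zeta_1,\zeta_2,\dots$ by adding independent steps modulo one, equal to $2/m$ with probability $\theta$ and to $1/m$ otherwise. Define $r_1,r_2,\dots$ from this sequence as before, and put

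$$c(\phi,\theta)=\sum_{h\ge0}c_h(\phi,\theta),\qquad c_h(\phi,\theta)=\mathbb E\big[\psi(\zeta_0)\,r_1\cdots r_h\,\psi(1-\zeta_h)\big].$$

Each $c_h$ is a polynomial in $\theta$. By (9) the series converges uniformly, so $c$ is continuous in $\theta\in[0,1]$.

Fix $h$, and let $\Sigma_h$ be the part of the sum in (8) with $j=i+h+1$. Fix the positions of the exceptional units, and suppose for the moment that the other $L$ positions are large independently with probability $\theta$. Within a stretch, $(x_{i-1},\pi_i,\dots,\pi_{i+h+1})$ is then a finite irreducible Markov chain. In its stationary law the first coordinate is uniform on $\Lambda_\phi$ and all coordinates are independent. So the summand has stationary mean $\theta^2c_h(\phi,\theta)$.

A sum of at most $L$ centred terms along such a chain has second moment $O(L)$, from any initial state. Only $O(h+1)$ terms involve an exceptional position. By Chebyshev's inequality, for each $\eta>0$,

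$$\mathbb P\Big(\big|\Sigma_h/L-\theta^2\big[(1-U_L)c_h(0,\theta)+U_Lc_h(\tfrac12,\theta)\big]\big|>\eta\Big)=O(1/L),$$

uniformly in the exceptional positions. The true order is obtained by conditioning on exactly $\ell$ large units. As $\ell=\theta L+O(1)$, this event has probability of order $L^{-1/2}$. So for the true order the probability above is $O(L^{-1/2})$. Summing over $h$ with the help of (9), we get

$$\sigma^2/L-\big[(1-U_L)v_0+U_Lv_{1/2}\big]\to0\ \text{ in probability},\qquad v_\phi:=\theta p(1-p)-2\theta^2c(\phi,\theta). \tag{10}$$

*Step 2: the two constants differ.* For $\theta=0$, the sequence $\zeta$ runs cyclically through $\Lambda_\phi$ with one crossing per turn. Let $\kappa$ be the value of $r$ at this crossing. For $0\le i,j<m$ put $f_i=\psi((i+\phi)/m)$ and $g_j=\psi(1-(j+\phi)/m)$. Summing over the number of crossings gives

$$m\,c(\phi,0)=\sum_{i\le j}f_ig_j+\frac{\kappa}{1-\kappa}\sum_if_i\sum_jg_j.$$

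For $\phi=0$ we have $\kappa=0$, $f_0=0$ and $f_1=g_{m-1}=p-1/(m-1)$. All other $f_i$ and $g_j$ equal $p$. Hence

$$m\,c(0,0)=p^2\binom m2-2p+\frac1{(m-1)^2}=2-\frac6m+\frac1{(m-1)^2}.$$

For $\phi=\frac12$ we have $\kappa=(2m-1)^{-2}$ and $f_i=g_{m-1-i}=p-\alpha_i$. Here $\alpha_0=3/(2m-1)$, $\alpha_1=1/(2m-3)$, and $\alpha_i=0$ for $i\ge2$. With $s=\alpha_0+\alpha_1$ we have $m\alpha_0+(m-1)\alpha_1=2+s/2$. Hence

$$\begin{aligned}
m\,c(\tfrac12,0)&=p^2\binom{m+1}2-2p\Big(2+\frac s2\Big)+s^2+\frac{(2-s)^2}{4m(m-1)}\\
&=2-\frac6m+\frac{((2m-1)s-2)^2}{4m(m-1)}\\
&=2-\frac6m+\frac{4(m-1)}{m(2m-3)^2}.
\end{aligned}$$

It follows that

$$c(\tfrac12,0)-c(0,0)=\frac{3m-4}{m^2(m-1)^2(2m-3)^2}>0. \tag{11}$$

By continuity, $v_0>v_{1/2}>0$ for all sufficiently small $\theta>0$.

*Step 3: conclusion.* Given the order, the sample is SR, so $K$ is distributed as a sum of independent 0-1 variables. By the Berry–Esseen theorem, the conditional distribution function of $(K-p\ell)/\sigma$ is within $O(1/\sigma)$ of the standard normal one. Together with (10) this gives the limit $Z\sqrt V$, where $V=(1-U)v_0+Uv_{1/2}$. Its kurtosis is $3\,\mathbb EV^2/(\mathbb EV)^2>3$, so it is not normal.

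Finally, suppose that along a subsequence the design is within $o(1)$ of SR laws in total variation. Under those laws $(K-p\ell)/\sqrt L$ has the same limit, and $K$ is distributed as a sum of independent 0-1 variables. Along a further subsequence, the variance of $K$ is either bounded or tends to infinity. The limit is then degenerate or, by convergence of types, normal. This is a contradiction. □

*Remark.* Theorem 4 relies on the inclusion probabilities lying on a lattice, and by (11) the departure from normality is numerically small. It rules out a general central limit theorem for random order, but does not suggest that normal approximations are poor in typical surveys. Theorems 3(b),(c) and 4 concern linear order only, and we do not know whether they extend to shuffled balanced trees.

We close by collecting the conclusions for linear order.

**Corollary 1** *Pivotal sampling in uniformly random order is strongly Rayleigh for all inclusion probabilities exactly when $\min(n,N-n)\le2$. It always has pairwise negative correlations. For suitable populations it is not negatively associated, and for suitable sequences of populations the Horvitz–Thompson estimator of a count is not asymptotically normal, although its variance is of order $N$.*
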